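# Worst-Case Densities for Minimal Graphs and the Failure of the Maximum Entropy Principle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $L$ be the weight, with edge exponent $\gamma\in[1,d)$, of the minimal spanning tree, traveling salesman tour or minimal matching on $n$ i.i.d. points with density $f$ on $[0,1]^d$, $d\ge2$. For fixed $f$, $E[L]/n^\alpha$ converges to $\beta\int f^\alpha$, where $\alpha=(d-\gamma)/d$, and the uniform density maximizes this limit. This report asks what happens when the maximum over $f$ is taken before the limit. We show that $\sup_fE[L]/n^\alpha$ converges to a constant $\beta^\sharp$. For all three graphs and every $1<\gamma<d$ we prove that $\beta^\sharp>\beta$, and that arbitrarily small perturbations of the uniform density already increase the leading constant. For $\gamma=1$ we prove $\beta^\sharp>\beta$ for the spanning tree in every dimension $d\ge2$, and for the tour and the matching when $d=24$ or $d$ is sufficiently large. The size of the gap is governed by the optimal sphere packing density $\Delta_d$: for $\gamma=1$ and all three graphs, $\beta^\sharp/\beta=2\Delta_d^{1/d}\,(1+O(\log d/d))$ as $d\to\infty$.

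**Keywords:** Euclidean functionals, Rényi entropy, minimal spanning tree, traveling salesman problem, worst-case distribution, sphere packing.

## 1 Introduction

The weight of a minimal graph on a random sample measures the entropy of the sample's density. Let $L$ be the sum of the $\gamma$-th powers of the edge lengths of the minimal spanning tree (MST), the optimal traveling salesman tour (TSP) or the minimal matching (MM). Let $\mathcal X_n$ consist of $n$ i.i.d. points with density $f$ on $[0,1]^d$. Throughout, $d\ge2$, $1\le\gamma<d$, $s=\gamma/d$ and $\alpha=1-s$. The theorem of Beardwood, Halton and Hammersley and its extensions [1, 2] give

$$\lim_{n\to\infty}E_f[L(\mathcal X_n)]/n^\alpha=\beta\int f^\alpha, \tag{1}$$

where $\beta>0$ depends only on the graph, $d$ and $\gamma$. Thus $\hat H_n=s^{-1}\log\big(L(\mathcal X_n)/(\beta n^\alpha)\big)$ estimates the Rényi entropy $H_\alpha(f)=s^{-1}\log\int f^\alpha$. Hero, Costa and Ma [3] bounded the error in (1) uniformly over Hölder classes. They obtained minimax lower bounds from perturbations of the uniform density by small bumps with random signs.

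The uniform density is the unique maximizer of $H_\alpha$, so every such perturbation lowers the entropy. In this report we ask whether the graph obeys the same maximum entropy principle. *Among all densities, does the uniform one make the minimal graph on $n$ points longest, at least to leading order in $n$?*

We show in Proposition 1 that the limit

$$\beta^\sharp=\lim_{n\to\infty}\ \sup_f\ E_f[L(\mathcal X_n)]/n^\alpha$$

exists, so the question is whether $\beta^\sharp=\beta$. The answer is negative in the following cases.

- All three graphs, for every $d\ge2$ and $1<\gamma<d$ (Proposition 2). Perturbations of the kind used in [3], of arbitrarily small amplitude and at the scale $n^{-1/d}$, lengthen the graph while lowering the entropy.
- The MST with $\gamma=1$, for every $d\ge2$ (Proposition 4).
- The TSP and MM with $\gamma=1$, for $d=24$ and for all sufficiently large $d$ (Proposition 4).

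We also estimate the *overshoot* $\Omega=s^{-1}\log(\beta^\sharp/\beta)$, which is the largest amount by which $\hat H_n$ can asymptotically exceed the maximal entropy. If $\Delta_d$ is the optimal density of a sphere packing in $\mathbb R^d$, then Proposition 3 gives

$$\log\big((1-\alpha)2^d\Delta_d\big)-7.2\ \le\ \Omega\ \le\ \log\big(2^d\Delta_d/\alpha\big)+2 .$$

This holds for the MST whenever $1\le\gamma<d$, and for the TSP and MM whenever $1\le\gamma\le d/4$.

To our knowledge the constant $\beta^\sharp$ has not been studied. Steele and Snyder [4] treated the worst *deterministic* point sets. Arlotto and Steele [5] showed that the limit theorem for the TSP can fail for *dependent* stationary sequences. Carlsson, Behroozi and Mihic [6] maximized the right side of (1) over a class of densities, which takes the limit first. Our samples are i.i.d., and only the density depends on $n$. Two of our lemmas build on recent arguments of D'Achille, Mattesini and Trevisan [7] and of Yang and Yu [8], as indicated where they are used.

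The report is organized as follows. Section 2 recalls the properties of the graphs and constructs $\beta^\sharp$. Section 3 proves that the uniform density is unstable for $\gamma>1$. Section 4 relates $\Omega$ to sphere packings, and Section 5 treats $\gamma=1$. Two estimates of $\beta$ are proved in Appendix A.

## 2 Minimal Euclidean Graphs

### 2.1 Quasi-additivity

For a finite list $F$ of points, repetitions allowed, let $L(F)=\min_G\sum_{e\in G}|e|^\gamma$. Here $G$ ranges over spanning trees, over Hamiltonian cycles, or over matchings that leave at most one point uncovered. Constants $c,C>0$ may depend on the graph, $d$ and $\gamma$ unless they are called universal.

We use the following standard properties of point sets in $[0,1]^d$; see [2, Ch. 3], or [3, Sec. 2.1 and (31)]. The first is *continuity*:

$$|L(F\cup F')-L(F)|\le C|F'|^\alpha . \tag{2}$$

Next, divide the cube into $m^d$ equal cells $Q_i$, and let $F_i$ be $F\cap Q_i$ rescaled to the unit cube. Then $L(F)\le m^{-\gamma}\sum_iL(F_i)+Cm^{d-\gamma}$. There is also a dual functional $L^*$ with $L^*(F)\ge m^{-\gamma}\sum_iL^*(F_i)-Cm^{d-\gamma}$ and with $|L(F)-L^*(F)|=o(|F|^\alpha)$ uniformly in $F$. Since $m^{-\gamma}\sum_i|F_i|^\alpha\le|F|^\alpha$, it follows that for every $\varepsilon>0$

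$$\Big|L(F)-m^{-\gamma}\sum_iL(F_i)\Big|\le\varepsilon|F|^\alpha+C_\varepsilon m^{d-\gamma}. \tag{3}$$

By Rhee's concentration inequality [2, Thm. 6.3], $(L(\mathcal X_n)-E_f[L(\mathcal X_n)])/n^\alpha\to0$ in probability, uniformly in $f$. It is therefore enough to study means.

### 2.2 The Worst-case Constant

Write $M_n=\sup_fE_f[L(\mathcal X_n)]$. By (2), $M_n\le Cn^\alpha$.

**Proposition 1** *Let $d\ge2$ and $1\le\gamma<d$. For each of the three graphs:*

*(a) $M_n/n^\alpha$ converges to a constant $\beta^\sharp\ge\beta$.*

*(b) If densities $f_n$ converge weakly to a density $f$, then $\limsup_nE_{f_n}[L(\mathcal X_n)]/n^\alpha\le\beta^\sharp\int f^\alpha$. For every $f$, some such sequence converges to this bound.*

*(c) Let $0<\eta\le1$, and restrict the supremum in $M_n$ to densities with $|f(x)-f(y)|\le\Lambda_n|x-y|^\eta$. Then $M_n/n^\alpha$ tends to $\beta$ if $\Lambda_nn^{-\eta/d}\to0$, and to $\beta^\sharp$ if $\Lambda_nn^{-\eta/d}\to\infty$.*

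*Proof:* (a) Put $\beta^\sharp=\limsup M_k/k^\alpha$, and fix $k$. Since $E_g[L(\mathcal X_k)]$ is $\mathcal L_1$-continuous in $g$, there is a smooth density $g$, compactly supported in the open cube, with $E_g[L(\mathcal X_k)]\ge M_k-1$. Let $m=\lfloor(n/k)^{1/d}\rfloor$ and $f_n(x)=g(mx\bmod1)$. The cell counts $n_i$ are binomial with mean tending to $k$. By (2), $E[L(F_i)]\ge M_k-1-Ck^{\alpha/2}$ for large $n$. Hence (3) gives

$$\liminf_nE_{f_n}[L(\mathcal X_n)]/n^\alpha\ge(M_k-1-Ck^{\alpha/2}-C_\varepsilon)/k^\alpha-\varepsilon .$$

Let $k\to\infty$ along a sequence attaining the limsup, and then let $\varepsilon\to0$.

(b) Fix $m$, put $p_i=\int_{Q_i}f$, and let $\phi_m$ be the block density equal to $m^dp_i$ on $Q_i$. Given the counts, the points in each cell are i.i.d., and $n_i/n\to p_i$ in probability. By (3) and (a), the limsup is at most $\beta^\sharp m^{-\gamma}\sum_ip_i^\alpha=\beta^\sharp\int\phi_m^\alpha$. This tends to $\beta^\sharp\int f^\alpha$, because $\phi_m\to f$ in $\mathcal L_1$.

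Conversely, place in $Q_i$, with mass $p_i$, a rescaled density that is within $1$ of optimal for $\lfloor np_i\rfloor$ points. By (2) and (3) the limit is then $\beta^\sharp\int\phi_m^\alpha$. Now let $m=m(n)$ increase slowly enough.

(c) The densities in the proof of (a) have Hölder constant at most $C_kn^{\eta/d}$, which proves the second assertion. For the first we follow [3]. With $m=\lfloor(n/k)^{1/d}\rfloor$ we have $\|f-\phi_m\|_1\le C\Lambda_nm^{-\eta}\to0$. By coupling and (2), replacing $f$ by $\phi_m$ changes the mean by $o(n^\alpha)$. For $j$ uniform points $E[L]\le(\beta+\varepsilon)j^\alpha+C_\varepsilon$. So (3) bounds the mean under $\phi_m$ by $(\beta+2\varepsilon+C_\varepsilon k^{-\alpha})n^\alpha$. Let $k\to\infty$ and then $\varepsilon\to0$. The uniform density gives the matching lower bound. □

By (b), the same overshoot $\Omega$ above $H_\alpha(f)$ occurs near every density $f$ in the weak topology.

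## 3 Instability of the Uniform Density

In this section $\gamma>1$. Suppose that two sample points coincide and are then pulled a distance $2a$ apart. The graph may choose which of the two goes in which direction, and the better choice saves an amount of order $a$. An edge between them costs only $O(a^\gamma)$. Coincident points are therefore more expensive than nearby points, and a rapidly oscillating density can exploit this. The main task is to make the gain uniform in $n$.

### 3.1 Long Edges Require Voids

Fix $\delta\in(0,1/4)$ with $2(\frac12+\delta)^\gamma<1$, and put $\varepsilon_0=\delta/8$ and $\kappa=5^d+1$. The first step in the following proof is a variant of the edge-to-energy estimate of [7].

**Lemma 1** *Let $xx'$ be an edge of a minimal graph on a finite list of points, and let $0<r\le|x-x'|/2$. Let $x_r$ be the point of the edge at distance $r$ from $x$. Then the ball $B(x_r,\varepsilon_0r)$ contains at most $\kappa$ points of the list.*

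*Proof:* Put $\ell=|x-x'|$. Every point of the ball is at distance less than $\ell$ from both $x$ and $x'$, so for the MST the ball is empty.

For the TSP, orient the tour from $x$ to $x'$ and let $y'$ denote the successor of a vertex $y$. For the MM let $y'$ denote its partner, and disregard the uncovered point if there is one. Exchanging two edges shows that, for distinct vertices $y,z$,

$$|y-y'|^\gamma+|z-z'|^\gamma\le|y-z|^\gamma+|y'-z'|^\gamma . \tag{4}$$

Suppose that $y$ lies in the ball and $|y-y'|\le\delta r$. With $u=r/\ell$,

$$|x-y|^\gamma+|x'-y'|^\gamma\le\ell^\gamma\big[((1+2\delta)u)^\gamma+(1-(1-2\delta)u)^\gamma\big].$$

The bracket is convex in $u$, equals $1$ at $u=0$, and is less than $1$ at $u=1/2$. It is therefore less than $1$ on $(0,1/2]$, contradicting (4). So $|y-y'|>\delta r$ for every $y$ in the ball.

If the ball contains more than $5^d$ such vertices, then for two of them the unit vectors along $y'-y$ and $z'-z$ differ by at most $1/2$. Say $|y-y'|\ge|z-z'|$. Then $|y-z|\le2\varepsilon_0r<|z-z'|/2$, and

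$$|y'-z'|\le|y-z|+|y-y'|-|z-z'|/2<|y-y'| .$$

This again contradicts (4). □

### 3.2 The Second Variation in One Cell

We now work in $\mathcal C=[0,m]^d$, divided into unit cells. Fix a cell $Q$, and let $Q^\circ$ be the concentric cube of side $1/2$. Let $Z$ be a Poisson process on $\mathcal C$ whose intensity lies in $[1/2,3/2]$ and equals $1$ on $Q$. Write $Z_0=Z\setminus Q$ and $N=|Z\cap Q|$. All constants below are independent of $m$, of $Q$, and of the intensity outside $Q$.

Let $R$ be the least integer $r\ge1$ with one of two properties. Either $r\ge m\sqrt d$, or every ball of radius $\varepsilon_0r$ centered at a point of $\mathcal C$ within distance $r$ of $Q$ contains more than $\kappa$ points of $Z_0$. Covering the possible centers by a bounded number of balls of radius $\varepsilon_0r/2$ gives $P(R>r)\le Ce^{-cr^d}$.

Let $D$ be the number of points of $Z_0$ within distance $2R$ of $Q$, and put $W=(1+D)R^\gamma$. Then $W$ is a function of $Z_0$, and $E[W]\le C$.

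Add any list $Y$ of $j$ points of $Q$ to $Z_0$. By Lemma 1, every edge of a minimal graph at a point of $Y$ is shorter than $2R$. In particular such a point has degree at most $D+j$. If $Y'$ is obtained by moving one point of $Y$ a distance $t$ within $Q$, it follows that

$$|L(Z_0,Y)-L(Z_0,Y')|\le CjWt. \tag{5}$$

Consequently $K(y,z)=E[L(Z,y,z)]$ is $C$-Lipschitz on $Q\times Q$.

**Lemma 2** *There is a family of smooth functions $g_p$, $p\in Q^\circ$, which are translates of one function depending only on the graph, $d$ and $\gamma$. They are supported in the interior of $Q$, satisfy $|g_p|\le1$ and $\int g_p=0$, and*

$$\int_{Q^\circ}\iint K(y,z)g_p(y)g_p(z)\,dy\,dz\,dp\ge c .$$

*Proof: Separating two coincident points.* Fix $p\in Q^\circ$ and a minimal graph on the list $(Z,p,p)$, breaking ties by a fixed rule. Let $\mathcal N_1,\mathcal N_2\subset Z$ be the sets of neighbors in $Z$ of the two copies of $p$. With $\psi(x)=\gamma|x|^{\gamma-2}x_1$, the first partial derivative of $|x|^\gamma$, put

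$$S(p)=\Big|\sum_{z\in\mathcal N_1}\psi(p-z)-\sum_{z\in\mathcal N_2}\psi(p-z)\Big| .$$

Let $h=ae_1$ with $0<a<1/8$, and let $\tau=\min(\gamma,2)>1$. Move the two copies to $p+h$ and $p-h$, in whichever order is cheaper, and keep the same graph. The gradient of $|x|^\gamma$ is locally $(\tau-1)$-Hölder, and an edge between the copies costs $(2a)^\gamma$. Therefore

$$L(Z,p+h,p-h)\le L(Z,p,p)-aS(p)+C(N+2)Wa^\tau . \tag{6}$$

*The gain does not vanish.* We claim that

$$E\int_{Q^\circ}S(p)\,dp\ge c. \tag{7}$$

Let $\mathcal D$ be the event that every ball of radius $\varepsilon_0/16$ contained in $Q$ holds more than $\kappa$ points of $Z$. It depends only on $Z\cap Q$ and has positive probability. On $\mathcal D$, Lemma 1 with $r=1/16$ shows that all edges at points of $Q^\circ$ are shorter than $1/8$, both for $Z$ and for $(Z,p,p)$. In particular $\mathcal N_1,\mathcal N_2\subset Q$.

Let $S_{\min}(p)$ be the minimum of $|\sum_{z\in Z\cap Q}c_z\psi(p-z)|$ over nonzero vectors $(c_z)$ with entries in $\{-1,0,1\}$. The level sets of $\psi$ have measure zero. Hence, almost surely on $\mathcal D$, $S_{\min}(p)>0$ for almost every $p$. On $\mathcal D$ we have $S(p)\ge S_{\min}(p)$ whenever $\mathcal N_1\ne\mathcal N_2$.

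For the TSP, $\mathcal N_1=\mathcal N_2$ would produce a cycle of length $3$ or $4$, which is impossible on $\mathcal D$. For the MST and $p\notin Z$, the two copies are adjacent and have at least one other neighbor, so $\mathcal N_1=\mathcal N_2$ would produce a triangle.

For the MM, $\mathcal N_1=\mathcal N_2$ means that the copies are matched to each other, which gives $L(Z,p,p)\ge L(Z)$. Let $\ell_0$ be the smallest distance between two points of $Z\cap Q$. On $\mathcal D$, a minimal matching of $Z$ has an edge $zz'$ with $z$ within $1/16$ of the center of $Q$, and $\ell_0\le|z-z'|<1/8$. The ball of radius $\delta\ell_0$ about its midpoint lies in $Q^\circ$. For $p$ in this ball, $|p-z|^\gamma+|p-z'|^\gamma<|z-z'|^\gamma$. Thus $L(Z,p,p)<L(Z)$, and so $\mathcal N_1\ne\mathcal N_2$.

In all three cases,

$$\int_{Q^\circ}S(p)\,dp\ \ge\ 1_{\mathcal D}\,\min_B\int_BS_{\min}(p)\,dp,$$

where $B$ ranges over the balls of radius $\delta\ell_0$ in $Q^\circ$. The right side is almost surely positive on $\mathcal D$. It is a function of $Z\cap Q$ alone, which is a unit Poisson process. This proves (7).

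*Choice of $g_p$.* Put $\varphi(p)=K(p,p)$. The integral of $\varphi(p+h)+\varphi(p-h)-2\varphi(p)$ over $Q^\circ$ equals the difference of the integrals of $\varphi(p)-\varphi(p-h)$ over two slabs of thickness $a$. Since $\varphi$ is Lipschitz, this is $O(a^2)$. Together with (6) and (7), this gives

$$\int_{Q^\circ}\big[K(p+h,p+h)+K(p-h,p-h)-2K(p+h,p-h)\big]dp\ge ca-Ca^\tau .$$

Fix $a$ so small that the right side is positive. Let $b$ be a smooth probability density supported in $B(0,a')$, where $a'<a$. The left side differs by $O(a')$ from the integral in the lemma, evaluated for the functions $x\mapsto b(x-p-h)-b(x-p+h)$. Fix $a'$ small enough, and divide these functions by $\max b$. □

### 3.3 Perturbing All Cells

**Proposition 2** *Let $d\ge2$ and $1<\gamma<d$. For each of the three graphs there are $c,C,\theta_0>0$ with the following property. For every $\theta\in(0,\theta_0]$ there are smooth densities $f_n$ with $|f_n-1|\le\theta$ and $|\nabla f_n|\le C\theta n^{1/d}$ such that*

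$$\liminf_{n\to\infty}E_{f_n}[L(\mathcal X_n)]/n^\alpha\ge\beta+c\theta^2 .$$

*In particular $\beta^\sharp>\beta$.*

*Proof:* Let $\theta\le1/2$. For each unit cell $Q$ of $\mathcal C$ choose independently a fair sign $\lambda_Q$ and a uniform point $p_Q\in Q^\circ$. Start from intensity $1$, and add the perturbations $\theta\lambda_Qg_{p_Q}$ one cell at a time.

Consider the step at $Q$, conditionally on the earlier choices. Before this step the process is a $Z$ as in Section 3.2. Since $\int g_p=0$, the likelihood ratio of the new process to the old one is

$$\prod_{z\in Z\cap Q}\big(1+\theta\lambda g_p(z)\big)=1+\sum_{j\ge1}(\theta\lambda)^j\sigma_j ,$$

where $\sigma_j$ is the $j$-th elementary symmetric function of the values $g_p(z)$. The odd terms vanish on averaging over $\lambda$. By the Mecke formula [9, Ch. 4],

$$E[L(Z)\sigma_2]=\tfrac12\iint K(y,z)g_p(y)g_p(z)\,dy\,dz,$$

whose average over $p$ is at least $c$ by Lemma 2.

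For $j\ge4$ we use $E[\sigma_j\mid Z_0,N]=0$. This allows us to replace $L(Z)$ by $L(Z)-L(Z')$, where $Z'$ has the $N$ points of $Z\cap Q$ moved to the center of $Q$. By (5) this difference is at most $CN^2W$ in absolute value. Since $\sum_j|\sigma_j|\le2^N$, the terms with $j\ge4$ contribute at most $C\theta^4E[W]\,E[N^22^N]\le C\theta^4$.

Each step therefore raises the mean weight by at least $c\theta^2-C\theta^4$, which is at least $c\theta^2/2$ for small $\theta$. Hence for some choice of all the $\lambda_Q$ and $p_Q$, the mean weight exceeds that for intensity $1$ by at least $c\theta^2m^d/2$.

Take $m=\lfloor n^{1/d}\rfloor$ and $f_n(x)=1+\theta\sum_Q\lambda_Qg_{p_Q}(mx)$. Rescaling to the unit cube multiplies weights by $m^{-\gamma}$. By (2), replacing a Poisson number of points with mean $m^d$ by $n$ points changes the means by $o(n^\alpha)$. □

### 3.4 Discussion

1. The densities $f_n$ have negative entropy. Nevertheless $\hat H_n$ is eventually positive with high probability, so it exceeds the entropy of every density on the cube.

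2. For $\gamma>1$, a Hölder constant $\Lambda_n=c'n^{\eta/d}$ suffices to exceed $\beta$, however small $c'>0$ is. The condition $\Lambda_n=o(n^{\eta/d})$ in Proposition 1(c) is therefore sharp.

3. At $\gamma=1$ the edge between the separated copies costs the same order as the gain in (6), and the argument breaks down. We turn to densities far from uniform.

## 4 Bounds in Terms of Sphere Packings

Let $\omega$ be the volume of the unit ball in $\mathbb R^d$. Put $P_d=2^d\Delta_d$ and $\rho=P_d/\omega$. Let $\nu(r)$ be the largest number of points of $[0,1]^d$ with mutual distances at least $r$. Then $r^d\nu(r)\to\rho$ as $r\to0$, and $\nu(r)\le Cr^{-d}$ for $r\le\sqrt d$. Set $w=1$ for the MST and TSP, and $w=1/2$ for the MM. We will use the identity

$$\int_0^\infty\min(1,Ar^{-d})\,d(r^\gamma)=A^s/\alpha. \tag{8}$$

### 4.1 Bounds on the Two Constants

We begin with a deterministic bound obtained by counting long edges, as in [4].

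**Lemma 3** *As $k\to\infty$, any $k$ vertex-disjoint paths in $[0,1]^d$, single points allowed, can be joined into a tour by edges of total weight at most $(1+o(1))\rho^sk^\alpha/\alpha$. Any $k$ points have a matching, leaving at most one uncovered, whose weight is at most half this bound.*

*Proof:* Repeatedly add the shortest edge between endpoints of different paths. When the first edge longer than $r$ is added, the remaining paths have endpoints more than $r$ apart. Hence at most $\min(k,\nu(r))$ added edges are longer than $r$. Integrate against $d(r^\gamma)$ over $[0,\sqrt d]$, and apply dominated convergence and (8). Closing the tour costs $O(1)$. Repeatedly matching the closest pair gives at most half as many edges longer than $r$. □

**Lemma 4** *For all three graphs, $\beta^\sharp\le w\rho^s/\alpha$. For every $t>0$,*

$$\beta^\sharp\ge(1-e^{-t})\,t^{s-1}\rho^s\quad\text{(MST, TSP)},\qquad\beta^\sharp\ge\tfrac14(1-e^{-2t})\,t^{s-1}\rho^s\quad\text{(MM)}. \tag{9}$$

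*In particular, $\beta^\sharp\ge w(2ws\rho/e)^s$.*

*Proof:* The upper bound follows from Lemma 3, since a tour contains a spanning tree.

For (9), choose $j=\lfloor n/t\rfloor$ sites with mutual distances at least $r_n=(1-o(1))(\rho t/n)^{1/d}$. Let $f_n$ spread mass $1/j$ over a neighborhood of radius $o(r_n)$ of each site. The number of sample points at a site is asymptotically Poisson with mean $t$. In expectation, $(1-e^{-t}+o(1))j$ sites are occupied, and $(\frac12(1-e^{-2t})+o(1))j$ sites hold an odd number of points.

In a tree or a tour, the number of edges between different sites is at least the number of occupied sites minus one. In a matching, every odd site but at most one meets such an edge. These edges have length at least $(1-o(1))r_n$, which gives (9).

Finally, use $1-e^{-u}\ge ue^{-u/2}$ and take $t=2ws$. □

For $\gamma=1$, the first-order behavior of $\beta$ as $d\to\infty$ is known from Bertsimas and van Ryzin [10] and Rhee [11]. We need estimates accurate to a factor $C^s$ with $C$ universal. The lower bound below is the classical nearest neighbor bound. The MST upper bound goes back to Gilbert [12] and to [10].

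**Lemma 5** *For all three graphs, $\beta\ge w\,\Gamma(1+s)\,\omega^{-s}$. For the MST, $\beta\le\Gamma(1+s)(2/\omega)^s$. If $s<1/2$, then*

$$\beta\le\frac{(4/\omega)^s}{2(1-s)(1-2s)}\quad\text{(MM)},\qquad\beta\le\frac{(8/\omega)^s}{(2-2^s)(1-s)(1-2s)}\quad\text{(TSP)}.$$

The proof is given in Appendix A.

### 4.2 The Overshoot

**Proposition 3** *Let $d\ge2$ and $1\le\gamma<d$. For all three graphs,*

$$\Omega\le\log(P_d/\alpha)+2 .$$

*For the MST, $\Omega\ge\log(sP_d)-1$. For the TSP and MM with $s<1/2$, $\Omega\ge\log(sP_d)-\chi(s)$, where*

$$\chi(s)=\log(4e)-s^{-1}\log\big[(2-2^s)(1-s)(1-2s)\big].$$

*The function $\chi$ is increasing, with $\chi(1/4)<7.2$ and $\chi(1/24)<6.3$.*

*Proof:* Lemmas 4 and 5 give

$$\Omega\le\log P_d+s^{-1}\log(1/\alpha)-s^{-1}\log\Gamma(1+s).$$

Here $s^{-1}\log(1/\alpha)\le1+\log(1/\alpha)$. By log-convexity of $\Gamma$, $-s^{-1}\log\Gamma(1+s)\le-\Gamma'(1)<1$. This proves the upper bound.

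For the lower bounds, divide $w(2ws\rho/e)^s$ by the upper bounds of Lemma 5. For the MST this gives

$$\Omega\ge\log\frac{sP_d}{e\,\Gamma(1+s)^{1/s}}, \tag{10}$$

and $\Gamma(1+s)\le1$. For the TSP it gives exactly the stated bound. For the MM it gives the same bound without the factor $2-2^s<1$, which is stronger.

The negative logarithm of each of the three factors in $\chi$ is convex and vanishes at $s=0$. Hence $\chi$ is increasing. □

Klartag [13] proved that $P_d\ge c_0d^2$ for all $d\ge2$, with a universal $c_0>0$. Since $\Omega=d\log(\beta^\sharp/\beta)$ when $\gamma=1$, we obtain the following.

**Corollary 1** *Let $\gamma=1$. For each of the three graphs, as $d\to\infty$,*

$$\frac{\beta^\sharp}{\beta}=2\Delta_d^{1/d}\Big(1+O\Big(\frac{\log d}{d}\Big)\Big),\qquad\frac{\beta^\sharp}{\beta}\ge1+\frac{\log d-O(1)}{d}.$$

### 4.3 Discussion

1. For $\gamma=1$, the ratio $\beta^\sharp/\beta$ tends to $1$ if and only if $\Delta_d=2^{-d+o(d)}$. Thus the uniform density is nearly the worst in high dimension exactly when no sphere packings exponentially denser than Minkowski's bound exist.

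2. Fix $\alpha$, with $\alpha>1/2$ for the TSP and MM. Then $\Omega=\log(2^d\Delta_d)+O(1)$ uniformly in $d$, and in particular $\Omega\ge2\log d-O(1)$.

3. The upper bound in Lemma 4 holds for arbitrary point sets. For $\gamma=1$, the worst i.i.d. samples are therefore within a factor $1+O(\log d/d)$ of the worst deterministic sets of [4].

## 5 Ordinary Edge Lengths

We now treat $\gamma=1$ in fixed dimensions. In the plane, Lemma 5 gives Gilbert's bound $\beta\le2^{-1/2}=0.707\ldots$ for the MST, which is not quite enough. The following refinement is proved in Appendix A.

**Lemma 6** *For the MST with $d=2$ and $\gamma=1$, $\beta<0.6851$.*

**Proposition 4** *Let $\gamma=1$. For the MST, $\beta^\sharp>\beta$ in every dimension $d\ge2$. For the TSP and MM, $\beta^\sharp>\beta$ for $d=24$ and for all sufficiently large $d$.*

*Proof:* Consider the MST first. For $d=2$, the triangular lattice gives $\rho\ge2/\sqrt3$. Taking $t=5/4$ in (9),

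$$\beta^\sharp\ge(1-e^{-5/4})(4/5)^{1/2}(4/3)^{1/4}>0.6857,$$

and Lemma 6 applies.

For $d\ge3$, by (10) it suffices to show that

$$P_d>e\,d\,\Gamma(1+1/d)^d. \tag{11}$$

The quantity $\Gamma(1+s)^{1/s}$ is the $\mathcal L_s$-mean of a standard exponential variable, so it increases with $s$. The right side of (11) is therefore at most $e\,\Gamma(4/3)^3d<1.94\,d$ for $d\ge3$. It is at most $e\,\Gamma(9/8)^8d<1.69\,d$ for $d\ge9$.

The lattice of integer vectors with even coordinate sum has minimal distance $\sqrt2$ and covolume $2$. Hence $P_d\ge\omega2^{d/2-1}$. For $d=3,\dots,8$ this exceeds

$$5.92,\quad9.86,\quad14.8,\quad20.6,\quad26.7,\quad32.4,$$

respectively, and each of these exceeds $1.94\,d$. For $d\ge9$, Ball's bound $\Delta_d\ge2(d-1)\zeta(d)2^{-d}$ [14] gives $P_d\ge16d/9>1.69\,d$. This proves (11).

For the TSP and MM, Corollary 1 covers large $d$. For $d=24$, the Leech lattice [15] gives $P_{24}\ge2^{24}\pi^{12}/12!>32372$. Proposition 3 then gives $\Omega>\log(32372/24)-6.3>0.9$. □

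The proof for the MST uses the constant in Ball's bound. A packing bound $P_d\ge c\,d$ gives (11) for large $d$ only if $c$ exceeds $e^{1+\Gamma'(1)}\approx1.53$.

## 6 Conclusion

For the MST, the maximum entropy principle fails at leading order for every $d\ge2$ and $1\le\gamma<d$. For the TSP and MM it fails for every $1<\gamma<d$, and at $\gamma=1$ when $d=24$ or $d$ is large. In all these cases the failure sets in when the density is allowed Hölder constants of order $n^{\eta/d}$.

We have not settled the TSP and MM at $\gamma=1$ in the remaining dimensions. For the TSP with $d=3$, (9) with $t=3/4$ gives $\beta^\sharp>0.717$. Simulations put $\beta$ near $0.698$ [16], so strict inequality is to be expected, but we have no rigorous upper bound of that accuracy. The planar tour is the most interesting open case. We have also not determined $\beta^\sharp$ exactly in any dimension, nor whether the term $\log s$ in the lower bounds of Proposition 3 can be removed.

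## A Appendix

*Proof of Lemma 5: Lower bound.* Up to an error $O(1)$, $L$ is at least $w$ times the sum of the $\gamma$-th powers of the nearest neighbor distances. For a tree or tour, assign to each vertex its parent or successor edge. For a matching, assign half of each edge to each end. Fatou's lemma then gives

$$\beta\ge w\int_0^\infty e^{-\omega r^d}d(r^\gamma)=w\,\Gamma(1+s)\,\omega^{-s}.$$

*The MST.* Let $k(r)$ be the number of components of the graph that joins points at distance at most $r$. Then $L=\int_0^{\sqrt d}(k(r)-1)\,d(r^\gamma)$, and $k(r)\le\min(n,\nu(r))$. Each component has a point whose last coordinate is lowest.

Add the origin to a unit Poisson process on $\mathbb R^d$. Let $q(r)$ be the probability that the origin cannot reach a lower point in at most two steps of length at most $r$. Local convergence of the uniform sample to this process gives $\limsup_nE[k(rn^{-1/d})]/n\le q(r)$. The bound by $\nu$ provides an integrable majorant, so

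$$\beta\le\int_0^\infty q(r)\,d(r^\gamma). \tag{12}$$

Considering one step only gives $q(r)\le e^{-\omega r^d/2}$, which is the stated bound.

*Bipartite matching on the torus.* Let $s<1/2$. Let $b(m)$ be the expected minimal weight of a perfect matching between $m$ red and $m$ blue points, all independent and uniform on the flat unit torus. We claim that

$$b(m)\le Bm^\alpha+O(\sqrt m),\qquad B=\frac{(2/\omega)^s}{(1-s)(1-2s)}. \tag{13}$$

We analyze the greedy algorithm on the torus by the Efron–Stein inequality, as Yang and Yu [8] do, keeping the dependence on $d$ explicit.

Let the red points in turn take the nearest available blue point. Consider the stage at which $j$ blue points remain, and let $V$ be the number of them in a fixed ball of volume $v$. By translation invariance, $E[V]=jv$.

Omitting one blue point, or one earlier red point, changes the available set by exactly one point. Indeed, if two available sets differ by one point, they still do after serving the same red point. The differing point is uniformly distributed, again by translation invariance. Omitting one input therefore changes $V$ by $v$ in mean square. The Efron–Stein inequality gives $\operatorname{Var}V\le2mv$, and so $P(V=0)\le2m/(j^2v)$.

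The next red point is independent of the available set. For $r\le1/2$, its edge is thus longer than $r$ with probability at most $\min(1,2m/(j^2\omega r^d))$. By (8), the expected weight of this edge is at most

$$\alpha^{-1}\big(2m/(j^2\omega)\big)^s+C\min(1,m/j^2),$$

where the last term accounts for $r>1/2$. Summing over $j$ and using $\sum_{j\le m}j^{-2s}\le m^{1-2s}/(1-2s)$ proves (13).

*The MM on the torus.* Split $n=2m$ points into two halves. By (13) there is a matching of expected weight at most $(2^{-\alpha}B+o(1))n^\alpha$. This is the constant stated for the MM.

*The TSP on the torus.* Let $n=2^{J+1}-1$, and split the labels of the points into layers $V_J,\dots,V_0$ with $|V_i|=2^i$. For $i=J,\dots,0$ we construct $2^i$ disjoint directed paths covering $V_J\cup\dots\cup V_i$. We maintain the following property: the set of initial labels is a uniformly random $2^i$-subset of $V_J$, independent of the positions of the points, and the same is true of the set of terminal labels. Nothing is required of the joint law of the two sets.

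For $i=J$, take the points of $V_J$ as trivial paths. Given $2^i$ paths, choose a uniformly random half of them, independently of everything else. Join their terminal points to $V_{i-1}$ by an optimal bipartite matching. Join $V_{i-1}$ to the initial points of the other half by a second optimal matching.

This yields $2^{i-1}$ paths. Their initial set is a uniformly random half of the previous initial set, and likewise for the terminal set, so the property persists. Each of the two matchings is between independent uniform samples, so each has expected weight $b(2^{i-1})$.

Closing the final path gives a tour of expected weight at most

$$2\sum_{i<J}b(2^i)+O(1)\le\Big(\frac{4^sB}{2-2^s}+o(1)\Big)n^\alpha .$$

This is the constant stated for the TSP.

*From the torus to the cube.* Delete the edges that are longer than $\varepsilon$ or have an endpoint within $\varepsilon$ of the boundary. The remaining edges have the same length in the cube. The expected number deleted is at most $4d\varepsilon n+O(\varepsilon^{-\gamma}n^\alpha)$. By Lemma 3 and Jensen's inequality, the tour or matching can be repaired at expected cost $(C\varepsilon^\alpha+o(1))n^\alpha$. Let $\varepsilon\to0$. □

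*Proof of Lemma 6:* We bound $q(r)$ in (12) using two steps. Rescale so that steps have length at most $1$ and the intensity is $r^2$.

For $y$ in the unit disc with $y_1,y_2>0$, let $a(y)$ be the area of

$$\mathcal A(y)=\{z:\ z_2<0,\ |z|>1,\ |z-y|\le1\}.$$

This set lies in the quadrant $z_1>0$, $z_2<0$. The point $e_1$ is at least as close to $y$ as any point of that quadrant outside the unit disc. So $a(y)=0$ unless $y$ belongs to

$$\mathcal S=\{y:\ y_2>0,\ |y|\le1,\ |y-e_1|\le1\},$$

which has area $S=\pi/3-\sqrt3/4$. Moreover $\mathcal A(y)$ lies in one half of the crescent $B(y,1)\setminus B(0,1)$, which gives $a(y)\le A:=\pi/2-S$.

Next we compute $I=\int_{\mathcal S}a(y)\,dy$. Include the mirror image in the vertical axis, and move the origin to $y$. This shows that $2I$ is half the measure of the ordered pairs of points in the lower unit half-disc that are more than $1$ apart. The measure of the ordered pairs in the whole disc that are at most $1$ apart is

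$$T=\int_{|x|\le1}|B(0,1)\cap B(x,1)|\,dx=\pi^2-\tfrac{3\sqrt3}{4}\pi .$$

Such a pair forms, with the center, a triple of diameter at most $1$. By the symmetry of the three points, the center is the highest on a set of measure $T/3$. Hence

$$2I=\tfrac12\big(\pi^2/4-T/3\big),\qquad I=\pi(3\sqrt3-\pi)/48 .$$

If $\mathcal S$ contains Poisson points, pick one of them, $y$, uniformly at random. If $\mathcal A(y)$ is occupied, the origin reaches a lower point in two steps. By concavity, $1-e^{-r^2a(y)}\ge(a(y)/A)(1-e^{-r^2A})$. So this escape has probability at least $\mu H(r)$, where

$$H(r)=(1-e^{-Sr^2})(1-e^{-Ar^2}),\qquad\mu=\frac{I}{SA}\in(0.2288,\,0.2290).$$

The escape, its mirror image, and the emptiness of the lower half-disc depend on disjoint regions. Therefore

$$q(r)\le e^{-\pi r^2/2}\big(1-\mu H(r)\big)^2 .$$

Since $S+A=\pi/2$, we also have $H(r)\le(1-e^{-\pi r^2/4})^2$. Gaussian integration gives

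$$\int_0^\infty e^{-\pi r^2/2}H\,dr=\frac1{\sqrt2}-\frac12\sqrt{\frac{\pi}{\pi/2+S}}-\frac12\sqrt{\frac{\pi}{\pi/2+A}}+\frac12>0.0501,$$

$$\int_0^\infty e^{-\pi r^2/2}H^2\,dr\le\frac1{\sqrt2}-\frac4{\sqrt3}+3-\frac4{\sqrt5}+\frac1{\sqrt6}<0.0172 .$$

By (12),

$$\beta\le2^{-1/2}-2(0.2288)(0.0501)+(0.229)^2(0.0172)<0.6851 .$$

□
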